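# On the regularization of analytic ill-posed problems by extrapolation from large regularization parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

The plain fixed point iteration for a minimizer of the Tikhonov functional is cheap, but in general it converges only for large regularization parameters. We ask whether its limits suffice to regularize a nonlinear equation $F(x)=y$ in Hilbert spaces. Let $F$ be real analytic with $L$-Lipschitz derivative, and let the solution satisfy $x_*-\bar x=F'(x_*)^*\omega$. If $F$ is quadratic or $\bar x$ is close to $x_*$, then polynomial extrapolation of these limits, with an a priori choice of their number, has error $\mathcal O(\sqrt\delta)$ whenever $L\|\omega\|<1-4\sqrt2/9=0.3714\ldots$ This constant cannot be increased. With other explicit weights the same rate holds for $L\|\omega\|<1$, without the closeness assumption, and $\delta^{-1/2-\epsilon}$ limits suffice. The bound $1$ and the exponent $1/2$ are also best possible. All results refer to exact arithmetic.

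**AMS Classification.** 65J15, 65J20, 65B05, 47J06

## 1 Introduction

Let $F:X\to Y$ be a nonlinear operator between real Hilbert spaces. We want to approximate a solution $x_*$ of the ill-posed equation

$$F(x)=y \tag{1.1}$$

when only data $y^\delta$ with $\|y^\delta-y\|\le\delta$ are known. Tikhonov regularization uses a global minimizer $x_\alpha^\delta$ of

$$\Phi_\alpha(x)=\|y^\delta-F(x)\|^2+\alpha\|x-\bar x\|^2 . \tag{1.2}$$

Ramlau [15] studied its computation by iterating the operator

$$S_\alpha(x)=\bar x+\frac1\alpha F'(x)^*(y^\delta-F(x)). \tag{1.3}$$

This operator is a contraction for $\alpha$ above a threshold $\bar\alpha$. Since Tikhonov regularization needs $\alpha\to0$ as $\delta\to0$, the algorithm in [15] abandons $S_\alpha$ at the threshold and continues with an iteration that solves a linear system in each step.

We ask whether this change is necessary. *Can (1.1) be regularized with optimal order by a linear combination of fixed points of $S_\alpha$, all with $\alpha\ge\bar\alpha$, using weights that are fixed in advance?*

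These fixed points depend on $F$ only near $\bar x$, so some form of unique continuation is needed. We assume that

I) $F$ is real analytic, i.e. it has a bounded holomorphic extension to a complex neighborhood of each point of $X$,

II) $\|F'(x)-F'(\tilde x)\|\le L\|x-\tilde x\|$ for all $x,\tilde x\in X$,

III) $x_*-\bar x=F'(x_*)^*\omega$ with $L\|\omega\|\le\theta$.

In Sections 4 and 5 we also require that

IV) $F$ is a polynomial of degree at most two, or $\|x_*-\bar x\|$ is small enough.

The bound in IV depends on $\theta$, $L$, and the radius and supremum of the extension at $x_*$. Bounded bilinear operators, for example, always satisfy I, II and IV.

The simplest combination is the value at $\alpha=0$ of the polynomial that interpolates $x_\alpha^\delta$ at $\alpha_1,\dots,\alpha_n$:

$$x_n^\delta=\sum_{j=1}^n\gamma_j\,x^\delta_{\alpha_j},\qquad \gamma_j=\prod_{i\ne j}\frac{\alpha_i}{\alpha_i-\alpha_j}. \tag{1.4}$$

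Under I–IV we show that (1.4) has error $\mathcal O(\sqrt\delta)$ if $\sum_j1/\alpha_j$ is a small multiple of $1/\delta$ and

$$\theta<\theta_*:=1-\frac{4\sqrt2}{9}=0.3714\ldots \tag{1.5}$$

The nodes are otherwise arbitrary. For every $\theta>\theta_*$ the approximations can be unbounded, even for exact data. The reason is that $\theta_*$ is the point at which singularities of $\alpha\mapsto x_\alpha$ can first enter the right half plane, and that among all quadratic operators on Hilbert spaces the function $x^2/2$ is extremal.

For comparison, the algorithms in [14, 15] require $L\|\omega\|\le0.241$, but no analyticity. The classical rate result for Tikhonov regularization requires $L\|\omega\|<1$ [3]. We reach this whole range, under I–III alone, with a second family of weights.

For linear operators, extrapolation of Tikhonov approximations is well understood [2, 5, 6]. There (1.4) coincides with nonstationary iterated Tikhonov regularization [7], and spectral theory applies. Neither tool is available for nonlinear operators. Extrapolation along penalty trajectories in nonlinear programming [4] uses small parameters and smoothness at $\alpha=0$, which ill-posed problems generally lack. The inverse Born series [10] also uses only the germ of $F$ at one point, but its guaranteed radius of convergence shrinks as the regularization is removed. The methods in [1, 14, 15, 16] attain the rate $\mathcal O(\sqrt\delta)$ under conditions like II and III, and all of them drive a regularization parameter to zero. We know of no earlier convergence result for (1.4) for nonlinear ill-posed problems.

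Section 2 collects two standard tools. The central estimate is proved in Section 3 and is used in Section 4 to continue $x_\alpha^\delta$ to complex parameters. Section 5 treats (1.4) and a related explicit recursion, and Section 6 covers the range $\theta<1$. The examples in Section 7 show that the constants are sharp.

## 2 Some results on the fixed point equation

Replacing $F$ by $LF(\cdot/L)$ multiplies $x_*,\bar x,y^\delta,\omega$ and $\delta$ by $L$ and leaves $\alpha$ unchanged. We therefore assume $L=1$ from now on.

We use the same letters for $X,Y$ and their complexifications. A star denotes the transpose with respect to the bilinear extension of the inner product, so that $F'(x)^*$ is holomorphic in $x$. The equation $x=S_\alpha(x)$ is equivalent to

$$x-\bar x=F'(x)^*w,\qquad \alpha w=y^\delta-F(x). \tag{2.1}$$

The first proposition is the familiar convexity argument for a small Lagrange multiplier, cf. [3, 13].

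**Proposition 1** *Let II hold. If $\alpha>0$ and $(x,w)$ is a real solution of (2.1) with $\|w\|<1$, then $x$ is the unique global minimizer of $\Phi_\alpha$.*

Proof:
For every real $z$,

$$\begin{aligned}\Phi_\alpha(z)-\Phi_\alpha(x)&=\|F(z)-F(x)\|^2+\alpha\|z-x\|^2-2\alpha\langle w,F(z)-F(x)-F'(x)(z-x)\rangle\\&\ge\alpha(1-\|w\|)\|z-x\|^2 .\end{aligned}$$

□

By I, the operators $F,F',F''$ are bounded on a closed complex ball around $\bar x$. Hence we can fix $\bar\alpha$, independently of $\delta\le1$, such that $S_\alpha$ maps this ball into itself with Lipschitz constant $1/2$ for all complex $|\alpha|>\bar\alpha/2$. The fixed point is bounded and holomorphic there, including at $\alpha=\infty$. For $\bar\alpha$ large enough we also have $\|w\|<1$, so that it equals $x_\alpha^\delta$ for positive $\alpha$.

We will continue this function by the simplified Newton method.

**Proposition 2** *Let $G$ be holomorphic near the ball $\|z-z_0\|\le r$, and let $J$ be an invertible linear operator with*

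$$\|J^{-1}\|\le C,\qquad \|G'(z)-J\|\le\frac1{2C}\ \text{ on the ball},\qquad \|J^{-1}G(z_0)\|\le\frac r2 .$$

*Then $G$ has exactly one zero $z$ in the ball, and $\|G'(z)^{-1}\|\le2C$. If $G,J,z_0$ are real, or depend continuously or holomorphically on parameters, then the same holds for $z$.*

Proof:
The map $z\mapsto z-J^{-1}G(z)$ sends the ball into itself with Lipschitz constant $1/2$. Its iterates converge uniformly, and the bound for the inverse follows from the Neumann series.

□

## 3 Quadratic operators and imaginary regularization parameters

Put $A=F'(x_*)$ and $Q=F''(x_*)$. Then $\|Q(f,g)\|\le\|f\|\|g\|$ for real $f,g$. Define $Q_w$ by $\langle Q_wf,g\rangle=\langle w,Q(f,g)\rangle$. In this section the data are exact, and $F$ is replaced by its Taylor polynomial

$$F_2(x_*+e)=y+Ae+\tfrac12Q(e,e).$$

With $x=x_*+\sqrt\alpha\,h$ and the principal square root, (2.1) becomes

$$G_{\alpha,\omega}(h,w):=\begin{pmatrix}h-\alpha^{-1/2}A^*(w-\omega)-Q_wh\\ w+\alpha^{-1/2}Ah+\frac12Q(h,h)\end{pmatrix}=0. \tag{3.1}$$

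The derivative $G_\alpha'$ with respect to $(h,w)$ does not depend on $\omega$, and it is Lipschitz continuous with an absolute constant. For real $w$ with $\|w\|<1$ and for $|\arg\alpha|<\pi$,

$$\|G_\alpha'(0,w)^{-1}\|\le\big[(1-\|w\|)\cos(\tfrac12\arg\alpha)\big]^{-1}. \tag{3.2}$$

Indeed, multiplication by $(\alpha/|\alpha|)^{1/2}$ makes the off-diagonal part skew-adjoint, and the Lax–Milgram lemma applies.

**Proposition 3** *Let $\|\omega\|\le\theta<\theta_*$. There are $m_\theta<5/9$ and $C$, depending only on $\theta$, with the following property. Let $\alpha$ lie on the positive imaginary axis, let $(h,w)$ solve (3.1), and write $w=a-i\sqrt3\,b$ with real $a,b$. If*

$$\|a\|\le1,\qquad\|a+b\|\le\tfrac59, \tag{3.3}$$

*then $\|a\|\le5/9$, $\|a+b\|\le m_\theta$, and*

$$\|h\|\le0.8,\qquad\|w\|\le0.97,\qquad\|G_\alpha'(h,w)^{-1}\|\le C. \tag{3.4}$$

Proof:
Write $\alpha=i\sqrt3\,s$ and $\sqrt\alpha\,h=-\sqrt s\,(d+i\sqrt3\,\eta)$ with real $d,\eta$, and set

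$$B=s^{-1/2}A-Q(d,\cdot),\qquad P=Q(d,d),\qquad M=Q(d,\eta),\qquad N=Q(\eta,\eta).$$

Separating real and imaginary parts turns (3.1) into

$$\begin{aligned}B^*(a-\omega)&=-d+Q_\omega d+3Q_b\eta, & Bd&=3b-\tfrac12P-\tfrac32N,\\ B^*b&=\eta-Q_a\eta, & B\eta&=a .\end{aligned}$$

We eliminate $B$ by pairing $Bd$ and $B\eta$ with $a-\omega$ and $b$. This shows that the following four numbers vanish:

$$\begin{aligned}
I_1&=\langle a-\omega,3b-\tfrac12P-\tfrac32N\rangle+\|d\|^2-\langle\omega,P\rangle-3\langle b,M\rangle,\\
I_2&=\langle b,3b-\tfrac12P-\tfrac32N\rangle-\langle d,\eta\rangle+\langle a,M\rangle,\\
I_3&=\langle a-\omega,a\rangle+\langle d,\eta\rangle-\langle\omega,M\rangle-3\langle b,N\rangle,\\
I_4&=\|\eta\|^2-\langle a,N\rangle-\langle a,b\rangle .
\end{aligned}$$

We abbreviate $m=a+b$ and $t=\|d\|$.

*Step 1: a bound for $\eta$.* From $I_4=0$ and (3.3),

$$0\le(1-\|a\|)\|\eta\|^2\le\langle a,b\rangle\le\tfrac59\|a\|-\|a\|^2=\tfrac19(1-\|a\|)-\big(\|a\|-\tfrac13\big)^2 .$$

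Hence $\|a\|\le5/9$ and $\|\eta\|\le1/3$. Since $\langle a,b\rangle\ge0$, we also get $\|w\|^2\le3\|m\|^2\le25/27<0.97^2$.

*Step 2: a bound for $d$.* Let $\gamma=\langle d,\eta\rangle$. With $a=m-b$, the identity $I_1+I_2+3I_4=0$ reads

$$3\|b\|^2-\langle b,3\omega+4M-3N\rangle+t^2-\gamma+3\|\eta\|^2=\langle m,\tfrac12P-M+\tfrac92N\rangle+\langle\omega,\tfrac12P-\tfrac32N\rangle .$$

Completing the square in $b$ gives

$$t^2-\gamma+3\|\eta\|^2\le\tfrac34\|\omega\|^2+\langle\omega,\tfrac12P+2M-3N\rangle+\tfrac1{12}\|4M-3N\|^2+\langle m,\tfrac12P-M+\tfrac92N\rangle . \tag{3.5}$$

With $q(z)=Q(z,z)$ we have

$$\begin{aligned}\tfrac12P+2M-3N&=\tfrac1{40}q(5d+3\eta)-\tfrac18q(d-5\eta)-\tfrac1{10}q(\eta),\\ 4M-3N&=Q(\eta,4d-3\eta),\\ \tfrac12P-M+\tfrac92N&=\tfrac12q(d-\eta)+4q(\eta),\end{aligned}$$

and therefore

$$\begin{aligned}\|\tfrac12P+2M-3N\|&\le\tfrac34t^2-\tfrac12\gamma+\tfrac72\|\eta\|^2,\\ \|4M-3N\|^2&\le\tfrac19(16t^2-24\gamma+9\|\eta\|^2),\\ \|\tfrac12P-M+\tfrac92N\|&\le\tfrac12t^2-\gamma+\tfrac92\|\eta\|^2 .\end{aligned}$$

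We insert these bounds in (3.5) and use $\|\omega\|\le3/8$ and $\|m\|\le5/9$. The result is

$$\tfrac{253}{864}\,t^2\le\tfrac5{144}\gamma+\tfrac{43}{48}\|\eta\|^2+\tfrac{27}{256}.$$

By Step 1 this implies $253t^2\le10t+178$, so $t<7/8$. In particular, $\|h\|^2=(t^2+3\|\eta\|^2)/\sqrt3<0.64$.

*Step 3: the case $\|m\|=5/9$ is impossible.* Assume that it occurs, and put

$$U=3m+\tfrac12P+3M-\tfrac32N,\qquad V=3m+P+6M+12N .$$

The identity $I_1+3I_2+3I_3=0$ reads

$$9\|b\|^2-\langle b,V\rangle+\langle m-\omega,U\rangle+t^2-\langle m,P\rangle=0 .$$

Let $u=(3+2t+t^2)/2$ and $\vartheta=\theta_*/(2u)$. By Step 2, $1/15<\vartheta<1/8$. As $\|\omega\|<\theta_*$, we have $\langle\omega,U\rangle<\vartheta\|U\|^2+\theta_*u/2$. Completing the square in $b$ again, we obtain

$$t^2<\tfrac12\theta_*u+\Psi,\qquad \Psi:=\tfrac1{36}\|V\|^2+\vartheta\|U\|^2-\langle m,U-P\rangle . \tag{3.6}$$

We claim that, subject to $\|P\|\le t^2$, $\|M\|\le t/3$ and $\|N\|\le1/9$, the number $\Psi$ is largest for

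$$P=t^2v,\qquad M=\tfrac t3v,\qquad N=\tfrac19v,\qquad\text{where } v=m/\|m\|. \tag{3.7}$$

When $\Psi$ is expanded, it consists of a multiple of $\|m\|^2$, positive multiples of $\|P\|^2$, $\|M\|^2$, $\|N\|^2$ and $\langle P,N\rangle$, and the term

$$\langle N,c_1m+c_2M\rangle+\langle P,c_3m+c_4M\rangle-c_0\langle m,M\rangle, \tag{3.8}$$

where $c_0=2-18\vartheta$ and

$$c_1=\tfrac72-9\vartheta>\tfrac{19}8,\quad c_2=4-9\vartheta>\tfrac{23}8,\quad c_3=\tfrac23+3\vartheta>\tfrac{13}{15},\quad c_4=\tfrac13+3\vartheta>\tfrac8{15}.$$

Only (3.8) needs an argument. With $\mu=\langle m,M\rangle\in[-5t/27,5t/27]$ it is at most

$$g(\mu)=\tfrac19\sqrt{\tfrac{25}{81}c_1^2+2c_1c_2\mu+\tfrac19c_2^2t^2}+t^2\sqrt{\tfrac{25}{81}c_3^2+2c_3c_4\mu+\tfrac19c_4^2t^2}-c_0\mu ,$$

and for (3.7) it equals $g(5t/27)$. The function $g$ is concave. Using $t<7/8$, $18\theta_*>6.68$ and $2u\le4+2t^2$, we find

$$g'\Big(\frac{5t}{27}\Big)=\Big(\frac5{c_2}+\frac{3t}{c_1}\Big)^{-1}+9t^2\Big(\frac5{c_4}+\frac{3t}{c_3}\Big)^{-1}-c_0\ \ge\ 0.35+0.7t^2-2+\frac{6.68}{4+2t^2}.$$

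The right hand side is positive, because $(1.65-0.7t^2)(4+2t^2)=6.6+0.5t^2-1.4t^4<6.65$. Thus $g$ is increasing on the interval, which proves the claim.

For (3.7) we have $U=uv$ and $V=2uv$. Hence $\Psi\le u^2/9+\theta_*u/2-\frac59(u-t^2)$. With $r=1+t$, inequality (3.6) becomes

$$0<u^2+(4-4\sqrt2)u-4t^2=(r-\sqrt2)^2\Big[\tfrac14(r+\sqrt2)^2-2\sqrt2\Big].$$

The bracket is negative for $1\le r<15/8$, which is a contradiction.

*Step 4: uniformity.* Steps 1–3 use only the identities $I_1=\dots=I_4=0$. These involve $d,\eta$, the restriction of $Q$ to their span, and the six vectors $a,b,\omega,P,M,N$. We may thus regard them as identities in $\mathbb R^2$ and $\mathbb R^6$. By Steps 1 and 2, their solutions $(Q,d,\eta,a,b,\omega)$ with $\|Q\|\le1$, $\|\omega\|\le\theta$ and (3.3) form a compact set. By Step 3, the maximum $m_\theta$ of $\|m\|$ on this set is less than $5/9$.

*Step 5: the derivative.* Let $E=Q(\eta,\cdot)$, so that $\|E\|\le1/3$. Up to fixed scalar factors in its rows and columns, $G_\alpha'(h,w)$ is

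$$\begin{pmatrix}I-Q_w&-(B^*-i\sqrt3E^*)\\ B-i\sqrt3E&i\sqrt3\,I\end{pmatrix}.$$

Multiply the first row by $\exp(i\pi/6)$ and the second by $\exp(-i\pi/6)$. The terms with $B$ then form a skew-adjoint operator, and $\operatorname{Re}(\exp(i\pi/6)w)=\frac{\sqrt3}2m$. So the real part of the associated sesquilinear form at $(f,k)$ is at least

$$\tfrac{\sqrt3}2\Big[(1-\|m\|)\|f\|^2+\|k\|^2-\tfrac43\|f\|\|k\|\Big]\ge\tfrac{\sqrt3}2\Big[\big(\tfrac59-m_\theta\big)\|f\|^2+\big(\|k\|-\tfrac23\|f\|\big)^2\Big].$$

The Lax–Milgram lemma gives the last bound in (3.4).

□

## 4 The Tikhonov minimizers for complex parameters

The maximum principle carries the bounds of Proposition 3 from the imaginary axis into the half plane. Noise and terms of higher order can then be treated as perturbations.

**Theorem 4** *Let I–IV hold with $\theta<\theta_*$. There are $K\ge1$ and $\kappa\in(0,\pi/2)$, depending only on $\theta$, such that the following holds for all small $\delta\ge0$. For positive $\alpha\ge K\delta$ the functional $\Phi_\alpha$ has a unique global minimizer $x_\alpha^\delta$. It extends holomorphically to a neighborhood of*

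$$\Sigma=\{\alpha\ne0:\ |\alpha|\ge K\delta,\ |\arg\alpha|\le\pi/2+\kappa\},$$

*and $\|x_\alpha^\delta-x_*\|\le\sqrt{|\alpha|}$ on $\Sigma$.*

Proof:
*Step 1: the quadratic problem with exact data.* Let $H=\{\alpha\neq0:\operatorname{Re}\alpha\ge0\}$. Call $\lambda\in[0,1]$ admissible if $G_{\alpha,\lambda\omega}$ has a zero $z_\lambda(\alpha)=(h,w)$ such that

- $z_\lambda$ is continuous on $H$, holomorphic in its interior, and real for $\alpha>0$,
- $z_\lambda$ and $G_\alpha'(z_\lambda)^{-1}$ are bounded on $H$,
- (3.3) holds on the positive imaginary axis.

By (3.2), $\lambda=0$ is admissible with $z_0=0$.

Let $\lambda$ be admissible. Proposition 3 gives (3.4) on the positive imaginary axis, and reflection gives it on the negative one. The maximum principle for bounded holomorphic functions allows the exceptional boundary points $0$ and $\infty$. Hence (3.4) holds on all of $H$.

At the point $z_\lambda+(0,(\lambda'-\lambda)\omega)$, the map $G_{\alpha,\lambda'\omega}$ takes the value $(\lambda'-\lambda)(-Q_\omega h,\omega)$, whose norm is at most $|\lambda'-\lambda|$. We apply Proposition 2 at this point, with $J=G_\alpha'(z_\lambda)$ and a small radius depending only on $\theta$. It yields $z_{\lambda'}$ whenever $|\lambda'-\lambda|$ is below a bound depending only on $\theta$. Condition (3.3) is preserved because $\|a\|\le5/9$ and $\|a+b\|\le m_\theta$ for $z_\lambda$. Thus $\lambda=1$ is reached in finitely many steps.

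The zeros so constructed are continuous in $\lambda$. By the implicit function theorem they satisfy

$$\partial_\lambda z_\lambda=-G_\alpha'(z_\lambda)^{-1}\big(\alpha^{-1/2}(x_*-\bar x),0\big).$$

Let $r_0>0$ be a bound for $\|x_*-\bar x\|$, and assume $C\ge2$. Integrating in $\lambda$ and using (3.4), we get

$$\|z_1(\alpha)\|\le C\mu(\alpha),\qquad \mu(\alpha):=\min\{1,r_0/\sqrt{|\alpha|}\}. \tag{4.1}$$

*Step 2: perturbation.* Let $R(e)=F(x_*+e)-F_2(x_*+e)$. For small complex $e$ we have $\|R^{(j)}(e)\|\le\Lambda\|e\|^{3-j}$, $j=0,1,2$, with some $\Lambda$. We keep the substitution $x=x_*+\sqrt\alpha\,h$, but consider (2.1) with the parameter $\alpha\exp\zeta$. This system is $G_{\alpha,\omega}+W=0$, where

$$W(h,w)=\begin{pmatrix}-\alpha^{-1/2}R'(\sqrt\alpha h)^*w\\ \alpha^{-1}R(\sqrt\alpha h)+(\exp\zeta-1)w-\alpha^{-1}(y^\delta-y)\end{pmatrix}.$$

Choose $c\in(0,0.02]$ such that $G_\alpha'$ varies by at most $1/(4C)$ over distances up to $c$. Consider the ball with center $z_1(\alpha)$ and radius $c\mu$. On it we have $\|h\|<1$ and $\|w\|<1$, and (4.1) gives $\|\sqrt\alpha h\|\le(C+1)r_0$. For $|\alpha|>K\delta$ and $\delta\le r_0^2$ we also have $\delta/|\alpha|\le K^{-1/2}\mu$. Hence, on this ball and for $|\zeta|\le1$,

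$$\|W\|\le C'(\Lambda r_0+|\zeta|+K^{-1/2})\mu,\qquad\|W'\|\le C'(\Lambda r_0+|\zeta|),$$

where $C'$ depends only on $\theta$.

If $F$ is quadratic, then $R=0$ and $r_0$ is unrestricted. Otherwise IV allows us to take $r_0$ so small that the bounds for $R$ apply and $\Lambda r_0$ is small. So Proposition 2 applies for large $K$ and $|\zeta|<\kappa$, with $K$ and $\kappa$ depending only on $\theta$. We obtain a solution $x(\alpha,\zeta)$ with $\|x-x_*\|\le\sqrt{|\alpha|}$, holomorphic for $\operatorname{Re}\alpha>0$, $|\alpha|>K\delta$, $|\zeta|<\kappa$.

For real arguments, Proposition 1 identifies $x(\alpha,\zeta)$ with $x^\delta_{\alpha\exp\zeta}$. Therefore $(\alpha\partial_\alpha-\partial_\zeta)x$ vanishes for real arguments, and hence everywhere. The domain is convex in the variables $(\log\alpha,\zeta)$, so $x$ depends only on $\log\alpha+\zeta$. Purely imaginary $\zeta$ now give the extension to $|\arg\alpha|<\pi/2+\kappa$. Doubling $K$ and halving $\kappa$ completes the proof.

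□

## 5 Two algorithms that use only large regularization parameters

**Theorem 5** *Let I–IV hold with $\theta<\theta_*$, and let $\delta\ge0$ be small. Let $\alpha_1,\dots,\alpha_n>0$ be distinct, and put $\sigma_n=\sum_j1/\alpha_j$. If $2K\delta\sigma_n\le1$, then the combination (1.4) satisfies*

$$\|x_n^\delta-x_*\|\le\Big(\sqrt2+\frac1{\sqrt{\sin\kappa}}\Big)\sigma_n^{-1/2}. \tag{5.1}$$

*In particular, the error is $\mathcal O(\sqrt\delta)$ if in addition $\delta\sigma_n$ is bounded away from zero.*

Proof:
Let $\pi_n(\alpha)=\prod_j(1-\alpha/\alpha_j)$. Let $\Gamma$ be the positively oriented boundary of the part of $\Sigma$ where $|\alpha|\ge1/(2\sigma_n)$. All nodes lie in the interior of this set. The residue of $1/(\alpha\pi_n(\alpha))$ at $\alpha_j$ is $-\gamma_j$, and $\sum_j\gamma_j=1$. Therefore

$$x_n^\delta-x_*=-\frac1{2\pi i}\int_\Gamma\frac{x_\alpha^\delta-x_*}{\alpha\,\pi_n(\alpha)}\,d\alpha .$$

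There is no contribution from infinity, as the integrand is $\mathcal O(|\alpha|^{-3/2})$.

On the circular part of $\Gamma$ we have $|\pi_n(\alpha)|\ge1-|\alpha|\sigma_n=1/2$. By Theorem 4 this part contributes at most $\sqrt{2/\sigma_n}$. On the two rays we have $|\pi_n(\alpha)|\ge1+|\alpha|\sigma_n\sin\kappa$. They contribute at most

$$\frac1\pi\int_0^\infty\frac{ds}{\sqrt s\,(1+s\sigma_n\sin\kappa)}=(\sigma_n\sin\kappa)^{-1/2}.$$

□

Contours of this kind are standard for sectorial functions, see e.g. [9]. The nodes $\alpha_j=n\bar\alpha/j$ give $\sigma_n=(n+1)/(2\bar\alpha)$ and lead to the following algorithm.

- given $y^\delta$, $\delta$, $\bar x$ and $\bar\alpha$
- choose the largest $n$ with $n+1\le\bar\alpha/(K\delta)$
- for $j=1,\dots,n$, compute $u_j$ by $3n$ iterations of $S_{n\bar\alpha/j}$, starting from $\bar x$
- return $\displaystyle\frac1{n!}\sum_{j=1}^n(-1)^{n-j}\binom nj j^n\,u_j$

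Here $\sum_j|\gamma_j|\le2^nn^n/n!\le6^n$, while each $u_j$ has an iteration error $\mathcal O(8^{-n})$. Under the assumptions of Theorem 5 the output thus has error $\mathcal O(\sqrt\delta)$. The large weights do not amplify the data error, because all $u_j$ are computed from the same $y^\delta$. They do amplify rounding errors, so the working precision has to grow with $n$.

A second method needs no such weights. The $n$-th iterate $S_\alpha^n(\bar x)$ agrees with the expansion of $x_\alpha^\delta$ in powers of $1/\alpha$ up to order $n$. For small $\alpha$ this series diverges in general, and we apply Euler's summation method [8] to it. Fix $\tau>0$, put $\xi=1/(1+\tau\alpha)$, and write

$$x_\alpha^\delta=x(\xi)=\bar x+\sum_{k\ge1}d_k\xi^k,\qquad s_n^\delta=\bar x+\sum_{k=1}^nd_k .$$

Comparing coefficients in $x=S_\alpha(x)$ gives

$$d_0=0,\qquad d_{k+1}=d_k+\tau\,[\xi^k]\Big(F'(x(\xi))^*\big(y^\delta-F(x(\xi))\big)\Big), \tag{5.2}$$

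where $[\xi^k]$ denotes the $k$-th Taylor coefficient. The right hand side involves only $d_1,\dots,d_k$ and derivatives of $F$ at $\bar x$. For linear $F$, the sums $s_n^\delta$ are the Landweber iterates. For quadratic $F$, (5.2) becomes

$$d_{k+1}=d_k+\tau\Big(F'(\bar x)^*\rho_k+\sum_{j=1}^kQ(d_j,\cdot)^*\rho_{k-j}\Big),$$

with $\rho_0=y^\delta-F(\bar x)$ and $\rho_k=-F'(\bar x)d_k-\frac12\sum_{j=1}^{k-1}Q(d_j,d_{k-j})$.

**Theorem 6** *Let I–IV hold with $\theta<\theta_*$, let $\delta\ge0$ be small, and let $\tau\bar\alpha\le\sin\kappa$. If $K\delta\le1/(n\tau)\le\bar\alpha$, then*

$$\|s_n^\delta-x_*\|\le C(n\tau)^{-1/2},$$

*with $C$ independent of $n$ and $\delta$. For $\delta>0$, the largest such $n$ gives the error $\mathcal O(\sqrt\delta)$.*

Proof:
Termwise integration over a large circle, followed by Cauchy's theorem, gives

$$s_n^\delta-x_*=\frac1{2\pi i}\int_{|\alpha|=\bar\alpha}(x_\alpha^\delta-x_*)(1+\tau\alpha)^n\frac{d\alpha}\alpha .$$

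By Theorem 4 we may replace the part of the circle inside $\Sigma$ by two radial segments and an arc of radius $1/(n\tau)$. On the whole new contour $\|x_\alpha^\delta-x_*\|\le C\sqrt{|\alpha|}$. On the small arc $|1+\tau\alpha|^n\le3$. Elsewhere $\operatorname{Re}\alpha\le-|\alpha|\sin\kappa$ and $\tau|\alpha|\le\sin\kappa$, so that

$$|1+\tau\alpha|^n\le\exp(-\tfrac12n\tau|\alpha|\sin\kappa).$$

Each part therefore contributes $\mathcal O((n\tau)^{-1/2})$.

□

## 6 An algorithm for larger source elements

We now drop condition IV and allow any $\theta<1$. The half plane is then no longer available. Near the origin, however, $x_\alpha^\delta$ still extends to almost every direction.

**Proposition 7** *Let I–III hold with $\theta<1$, and let $1/2<p\le1$. There are $K\ge1$, depending only on $\theta$ and $p$, and $b>0$, depending on the problem, such that the following holds for small $\delta$. For $\alpha>K\delta$ the global minimizer $x_\alpha^\delta$ exists and is unique. As a function of $\beta=\alpha^p$ it extends holomorphically to the half strip*

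$$\operatorname{Re}\beta>(K\delta)^p,\qquad|\operatorname{Im}\beta|<b,$$

*where it is bounded independently of $\delta$. Moreover, $\|x^\delta_{2K\delta}-x_*\|\le\sqrt{2K\delta}$ for $\delta>0$.*

Proof:
We may replace $\omega$ by its projection onto the closure of the range of $A$.

*Small parameters.* Let $|\arg\alpha|<\pi/(2p)$. We apply Proposition 2 to $G_{\alpha,\omega}+W$, with $\zeta=0$, at $z_0=(0,\omega)$ and with $J=G_\alpha'(0,\omega)$. By (3.2), $\|J^{-1}\|\le C$ with $C=C(\theta,p)$. Choose $r<1-\theta$, depending only on $\theta$ and $p$, such that $\|G_\alpha'-J\|\le1/(4C)$ on the ball of radius $r$. On this ball $\|W'\|=\mathcal O(\sqrt{|\alpha|})$ as $\alpha\to0$.

The value of the map at $z_0$ is $(0,\omega-\alpha^{-1}(y^\delta-y))$. For every $f\in X$ we have $J(\sqrt\alpha f,0)=(\sqrt\alpha(I-Q_\omega)f,Af)$, and thus

$$\|J^{-1}(0,\omega)\|\le C\|\omega-Af\|+(1+2C)\sqrt{|\alpha|}\,\|f\| .$$

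So the left hand side tends to zero with $\alpha$. With $K=\max\{1,4C/r\}$, Proposition 2 therefore applies for $K\delta<|\alpha|<\alpha'$, where $\alpha'>0$ does not depend on $\delta$. The solution satisfies $\|x-x_*\|\le\sqrt{|\alpha|}$ and $\|w\|<1$.

*Intermediate parameters.* Let $(x,w)$ be a real solution of (2.1) for exact data, with $\alpha>0$ and $\|w\|\le1$, and put $e=x-x_*$. Then

$$\|e\|^2=\langle w,F'(x)e\rangle-\langle\omega,Ae\rangle .$$

Both $F'(x)e$ and $Ae$ differ from $F(x)-y=-\alpha w$ by at most $\|e\|^2/2$. It follows that $\frac{1-\theta}2\|e\|^2\le\alpha\langle w,\omega-w\rangle$, and hence $\|w\|\le\theta$.

At such a solution the derivative of $(x-\bar x-F'(x)^*w,\ \alpha w+F(x)-y)$ is coercive with constant $\min\{1-\theta,\alpha\}$. Along the branch that starts at large $\alpha$ we thus have $\|w\|\le\theta$, and the derivative with respect to $\alpha$ is bounded away from $\alpha=0$. Consequently the branch continues to all $\alpha>0$. By Proposition 2 and compactness, it extends to small $\delta$ and to a fixed complex neighborhood of $[\alpha'/2,\bar\alpha]$. There it is uniformly bounded, with $\|w\|<1$.

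Large parameters were treated in Section 2. By Proposition 1, all these solutions equal $x_\alpha^\delta$ for positive $\alpha$. By the identity theorem they fit together on a thin half strip.

□

Let $0<\epsilon\le1$ and $p=(1+\epsilon)/2$, and take $K$ from Proposition 7. We set

$$\chi(\alpha)=\sinh\Big(\sqrt{\ln(1/\delta)}\,\big(\alpha^p-(K\delta)^p\big)\Big),\qquad\chi_0=\chi(2K\delta),\qquad\chi_j=\chi(\alpha_j),$$

and define

$$\mathcal B(\chi)=\prod_{j=1}^n\frac{\chi_j-\chi}{\chi_j+\chi},\qquad \tilde\gamma_j=\mathcal B(\chi_0)\,\frac{4\chi_0\chi_j}{\chi_j^2-\chi_0^2}\prod_{\substack{i=1\\ i\ne j}}^n\frac{\chi_i+\chi_j}{\chi_i-\chi_j}. \tag{6.1}$$

These weights depend only on $\delta,\theta,\epsilon$ and the nodes. The use of a Blaschke product is borrowed from the optimal recovery of analytic functions [11].

**Theorem 8** *Let I–III hold with $\theta<1$. Fix $0<\alpha_-<\alpha_+$, for instance $\alpha_-=\bar\alpha$. For each $\delta$ let $n\ge\delta^{-1/2-\epsilon}$, and let $\alpha_1,\dots,\alpha_n\in[\alpha_-,\alpha_+]$ be distinct. Then, as $\delta\to0$,*

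$$\Big\|\sum_{j=1}^n\tilde\gamma_j\,x^\delta_{\alpha_j}-x_*\Big\|=\mathcal O(\sqrt\delta).$$

Proof:
The function $\sinh$ maps $\{\operatorname{Re}z>0,\ |\operatorname{Im}z|<\pi/2\}$ conformally onto the right half plane. For small $\delta$, Proposition 7 therefore gives $x_\alpha^\delta=f(\chi(\alpha))$, where $f$ is holomorphic on the right half plane and $\|f\|\le C$.

We integrate

$$\frac{\mathcal B(\chi_0)}{\mathcal B(\chi)}\,\frac{2\chi_0}{\chi^2-\chi_0^2}\,f(\chi)$$

along vertical lines that approach the imaginary axis. The residue at $\chi_0$ is $f(\chi_0)$, and the residue at $\chi_j$ is $-\tilde\gamma_jf(\chi_j)$. On the axis $|\mathcal B|=1$, and the modulus of the second factor has integral $2\pi$. Hence

$$\Big\|x^\delta_{2K\delta}-\sum_j\tilde\gamma_jx_{\alpha_j}^\delta\Big\|\le C\,\mathcal B(\chi_0)\le C\exp\Big(-2\sum_j\frac{\chi_0}{\chi_j}\Big).$$

For small $\delta$ we have $\delta^p\le\chi_0<\chi_j\le\exp(\alpha_+^p\sqrt{\ln(1/\delta)})\le\delta^{-\epsilon/4}$. The right hand side is then at most $C\exp(-2\delta^{-\epsilon/4})$. The last assertion of Proposition 7 finishes the proof.

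□

## 7 Examples and sharpness of the results

### 7.1 The constant $1-4\sqrt2/9$

We take $X=Y=\mathbb R$, exact data, and

$$F(x)=\tfrac12x^2,\qquad x_*>0,\qquad\bar x=(1-\theta)x_* . \tag{7.1}$$

Conditions I–IV hold with $L=1$ and $\omega=\theta$. Adding an independent linear equation with a compact operator of infinite rank makes the example ill-posed and does not affect the conclusion.

**Theorem 9** *Let $\theta_*<\theta<1$. Let $\alpha_1,\alpha_2,\dots$ be distinct, with $\alpha_-:=\inf_j\alpha_j>0$ and $\sum_j1/\alpha_j=\infty$. If $x_*$ in (7.1) is small enough, then the sequence (1.4) is unbounded. The Euler sums $s_n^0$ are unbounded for every $\tau>0$.*

Proof:
Put $\nu=1-\theta$ and $\beta=2\alpha/x_*^2$. The minimizer is $x_\alpha=x_*u$, where $u$ is the unique positive root of

$$u^3+(\beta-1)u-\nu\beta=0 . \tag{7.2}$$

The discriminant vanishes exactly when

$$\beta^3-\big(3-\tfrac{27}4\nu^2\big)\beta^2+3\beta-1=0 .$$

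By the Routh–Hurwitz criterion, all three zeros have positive real part if $3(3-\frac{27}4\nu^2)>1$. This is the condition $\nu<4\sqrt2/9$, i.e. $\theta>\theta_*$. For small $x_*$, the corresponding values of $\alpha$ lie in the disc $D=\{|\alpha-\alpha_-|<\alpha_-\}$ and have real part less than $\alpha_-/2$.

*No root of (7.2) is holomorphic on $D$.* Such a root could be continued along every ray from the center of $D$, and would be entire. Since it is $\mathcal O(|\alpha|^{1/2})$ at infinity, it would be constant. But a constant root must satisfy $u=\nu$ and $u^3=u$, which is impossible.

Bounded Euler sums would make $x_\alpha$ holomorphic for $|1+\tau\alpha|>1$. This set contains $D$, so the second assertion follows.

Let $p_n$ be the interpolation polynomial for the first $n$ nodes. The function $x_\alpha$ is bounded and holomorphic for $\operatorname{Re}\alpha\ge\alpha_-/2$. For real $\alpha\in(\alpha_-/2,\alpha_-)$, Hermite's formula gives

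$$|x_\alpha-p_n(\alpha)|\le\frac1{2\pi}\int_{\operatorname{Re}\zeta=\alpha_-/2}\Big|\frac{\pi_n(\alpha)\,x_\zeta}{\pi_n(\zeta)(\zeta-\alpha)}\Big|\,|d\zeta|\le C(\alpha)\prod_{j=2}^n\Big(1-\frac{\alpha-\alpha_-/2}{\alpha_j}\Big)\to0 .$$

Suppose now that $p_n(0)$ is bounded. We have $p_{k+1}-p_k=(p_{k+1}(0)-p_k(0))\,\pi_k$. On a compact subset of $D$ there is $c>0$ with $|1-\alpha/\alpha_j|\le1-c/\alpha_j$ for all $j$, so that

$$|\pi_{k+1}-\pi_k|\le\frac{|\alpha|}c\big(|\pi_k|-|\pi_{k+1}|\big).$$

Summation by parts shows that the $p_n$ are locally uniformly bounded on $D$. By Vitali's theorem, $p_n/x_*$ converges to a holomorphic root of (7.2) on $D$, which is a contradiction.

□

### 7.2 The bound 1 and the exponent 1/2

Theorem 8 fails for $\theta=1$, whatever the weights. In (7.1) with $\theta=1$ we have $x_\alpha=0$ for all $\alpha\ge x_*^2/2$, so every linear combination of these minimizers vanishes.

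The number of nodes obeys the same bound as the degree in semiiterative methods for linear problems, cf. [12].

**Proposition 10** *Let $n$, the nodes $\alpha_j\ge\alpha_->0$ and the weights $\gamma_j$ depend only on $\delta$. Suppose that $\sum_j\gamma_jx_{\alpha_j}^\delta$ has error $\mathcal O(\sqrt\delta)$ for every linear problem satisfying III with a given $\theta>0$. Then there is $c>0$ with $n\ge c\,\delta^{-1/2}$ for small $\delta$.*

Proof:
After scaling we may assume $\alpha_-=1$. Let $F$ be multiplication by $s$ on $L^2(-1,1)$, with $\bar x=0$ and $y^\delta=y$. Up to sign, the error is $f\omega$, where

$$f(s)=s\Big(1-\sum_j\frac{\gamma_js^2}{s^2+\alpha_j}\Big).$$

By the uniform boundedness principle, $\max_{[-1,1]}|f|=\mathcal O(\sqrt\delta)$.

The function $f$ has at most $2n+1$ poles, located at $\pm i\sqrt{\alpha_j}$ and $\infty$. The Green functions of the complement of $[-1,1]$ with these poles are at most $C|s|$ for $|s|\le1/2$, with an absolute constant $C$. The Bernstein–Walsh argument, i.e. the maximum principle applied to $\ln|f|$ minus their sum, gives

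$$|f(s)|\le\exp\big((2n+1)C|s|\big)\max_{[-1,1]}|f|,\qquad|s|\le\tfrac12 .$$

Cauchy's estimate on $|s|=1/(2n)$ now yields $1=f'(0)=\mathcal O(n\sqrt\delta)$.

□

We have not decided the borderline case $L\|\omega\|=\theta_*$ in Theorems 5 and 6, nor whether $\epsilon$ can be removed in Theorem 8.
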